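# Exact representation and maximal asymmetry for Liebscher copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liebscher's construction turns symmetric copulas into an asymmetric one by distorting their arguments and multiplying the results. We ask which copulas can be reached in this way. We prove that every $d$-variate copula whose density is bounded away from zero and infinity, and is sufficiently close to symmetric, is exactly such a product. In dimension two, three factors are sufficient and two are not. In general, the number of factors required lies between $d$ and $O(d^3\ln d)$, whereas no finite number suffices with power distortions. Strong asymmetry, in contrast, is out of reach for any number of factors. We compute the maximal asymmetry of the bivariate class at every point of the square; its largest value is $1/4$. In dimension $d$, the maximal asymmetry is $1-\{1+o(1)\}(\log_2 d)/d$.

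## 1. Introduction

Let $C$ be a $d$-variate copula, $d\ge2$, that is, a cumulative distribution function (cdf) with uniform margins on $[0,1]$. By Sklar's theorem [18], such functions describe all dependence structures of continuous random vectors. For a permutation $\pi$ of $[d]=\{1,\dots,d\}$, write $u_\pi=(u_{\pi(1)},\dots,u_{\pi(d)})$. We call $C$ *symmetric* when $C(u_\pi)=C(u)$ for all $u$ and $\pi$.

Many standard families are symmetric, while many data sets are not. A common remedy was proposed by Khoudraji [9], for two factors and power functions, and extended as follows.

**Theorem 1** (Liebscher [13]). *Let $C_1,\dots,C_K$ be $d$-variate copulas. Let $g_j^{(k)}$ be increasing bijections of $[0,1]$ with $\prod_{k=1}^K g_j^{(k)}(t)=t$ for all $j\in[d]$ and $t\in[0,1]$. Then*

$$C(u)=\prod_{k=1}^K C_k\big(g_1^{(k)}(u_1),\dots,g_d^{(k)}(u_d)\big)\tag{1}$$

*is a copula.*

We refer to the $C_k$ as *factors* and to the $g_j^{(k)}$ as *distortions*. Let $\mathcal L_d(K)$ be the set of copulas (1) with at most $K$ factors, all symmetric, and let $\mathcal L_d=\bigcup_K\mathcal L_d(K)$.

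The literature mostly deduces properties of the product from those of its factors [1, 13, 15], and applications tend to use Khoudraji's special case, see for instance [3, 6]. Arbel, Crispino and Girard [1] parametrized all admissible distortions by an iterative scheme, and developed sampling and inference for an arbitrary number of factors. The whole of $\mathcal L_d$ thus becomes usable, which raises two converse questions: (i) which copulas does it contain, and (ii) what is gained by going beyond two factors and power functions?

This paper makes three contributions. First, mild asymmetry of any shape is reproduced exactly, with a number of factors polynomial in $d$ and with distortions fixed in advance. Second, this is impossible with $2\lfloor d/2\rfloor$ factors, and impossible with any number of power-distorted factors. Third, we determine the largest asymmetry in $\mathcal L_d$, exactly for $d=2$ and asymptotically as $d\to\infty$.

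The closest representation result known to us is due to Mai and Scherer [14]. It covers bivariate extreme-value copulas with a discrete dependence measure, see also [1, Section 3]. The maximal asymmetry of all copulas is $1/3$ for $d=2$ [10, 16] and $(d-1)/(d+1)$ in general [7]. Sharp bivariate bounds are known for positively quadrant dependent copulas ($3-2\sqrt2$, [4]), Marshall copulas ($4/27$, [11]) and extreme-value copulas ($4^4/5^5$, [5]). These three bounds apply to (1) only under restrictions on the factors.

Our proofs borrow four classical ideas: the averaging argument of Kolmogorov's superposition theorem [12], the cyclic search of a star [2], the fact that a commutator of lifted circle maps can be a translation [19], and alternating sums along orbits, as used in the theory of linear superpositions [8].

Section 2 deals with exact representations and Section 3 with maximal asymmetry. Section 4 lists what remains open. All proofs are collected in the Appendix.

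## 2. Exact representation

For $B\ge1$, let $\mathcal D_d(B)$ be the set of copulas having a density $c$ with $1/B\le c\le B$.

### 2.1. Mildly asymmetric copulas

**Proposition 1.** *There are integers $K_d$, with $K_2=3$ and $K_d=O(d^3\ln d)$, having the following property. For every $B\ge1$, there exist $\varepsilon>0$ and distortions, depending only on $d$ and $B$, such that every $C\in\mathcal D_d(B)$ satisfying*

$$|c(u)-c(u_\pi)|\le\varepsilon\quad\text{for all }\pi\text{ and almost all }u\tag{2}$$

*is of the form (1), with these distortions and $K_d$ symmetric factors.*

No continuity of $c$ is required, and the identity holds on the whole cube. In probabilistic terms, $C$ is the law of the componentwise maximum of $K_d$ independent exchangeable vectors, after fixed increasing transformations of their components.

**Example 1** (Contaminated symmetric models). Let $S$ be a bivariate Frank or Plackett copula, and let $D$ be any copula with a bounded density. Then $(1-t)S+tD\in\mathcal L_2(3)$ for all small $t>0$.

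### 2.2. A superposition property

Taking logarithms turns (1) into an additive problem. For a function $H$ on a $d$-fold product and $S\subseteq[d]$, define the mixed difference

$$\Delta_SH(x,x')=\sum_{T\subseteq S}(-1)^{|S\setminus T|}H(x'_T,x_{[d]\setminus T}).$$

Let $\mathcal B$ be the Banach space of functions on $\mathbb R_+^d$ that vanish on the coordinate axes and satisfy

$$|\Delta_SH(x,x')|\le\|H\|\prod_{j\in S}|x_j-x_j'|\quad\text{for all }S\ne\emptyset,$$

where $\|H\|<\infty$ is the best constant. Equivalently, $\|H\|=\max_{S\neq\emptyset}\|\partial_SH\|_\infty$, with $\partial_S=\prod_{j\in S}\partial_j$ in the weak sense. Let $\mathcal G$ be the group of increasing bi-Lipschitz bijections of $\mathbb R_+$.

**Proposition 2.** *There exist integers $K_d$, with $K_2=3$ and $K_d=O(d^3\ln d)$, constants $A_d$, and maps $\alpha_{kj}\in\mathcal G$, $1\le k<K_d$, $j\in[d]$, with $\sum_k\alpha_{kj}=\mathrm{Id}$, such that every bounded $H\in\mathcal B$ can be written as*

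$$H(x)=H_0(x)+\sum_{k=1}^{K_d-1}H_k\big(\alpha_{k1}(x_1),\dots,\alpha_{kd}(x_d)\big),\tag{3}$$

*where all $H_k\in\mathcal B$, $k\ge0$, are symmetric and $\|H_k\|\le A_d(\|H\|+\|H\|_\infty)$.*

A symmetric function is determined by its values on one of $d!$ congruent regions, so one might have expected $d!$ terms to be needed. Kolmogorov's theorem uses few terms, but its outer functions are merely continuous and do not yield cdfs. The control of all mixed derivatives in (3) is what makes the factors copulas.

### 2.3. Obstructions

The next result shows that the generality allowed in [1] is needed. Here the distortions may depend on the copula.

**Proposition 3.** *Let $d\ge2$ and $\varepsilon>0$.*

(i) *Number of factors. Some copula with $\|c-1\|_\infty\le\varepsilon$ does not belong to $\mathcal L_d(2\lfloor d/2\rfloor)$.*

(ii) *Regularity of the distortions. Some copula with $\|c-1\|_\infty\le\varepsilon$ has no representation (1), for any $K$, with symmetric factors and distortions that all have a positive derivative at $1$. In particular, it has none with power functions.*

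Let $K_d^*$ be the least $K$ such that, for every $B$, condition (2) with a small enough $\varepsilon$ forces $C\in\mathcal D_d(B)$ to lie in $\mathcal L_d(K)$. Propositions 1 and 3 give the following bounds.

**Corollary 1.** *One has $K_2^*=3$ and $2\lfloor d/2\rfloor+1\le K_d^*=O(d^3\ln d)$.*

## 3. Maximal asymmetry

No density is assumed in this section, and the number of factors is unrestricted.

### 3.1. The bivariate case

**Proposition 4.** *For all $0<a<b<1$,*

$$\sup_{C\in\mathcal L_2}|C(b,a)-C(a,b)|=\min\{a,\;b-a,\;b(1-b)\}.$$

*The supremum over $\mathcal L_2(2)$ is the same. The right-hand side has maximum $1/4$, reached only at $(a,b)=(1/4,1/2)$.*

Over all copulas, the corresponding value is $\min\{a,b-a,1-b\}$ [10]. Liebscher's construction therefore loses nothing when $b\le1/2$, and its limitation concerns large quantiles. At $(1/3,2/3)$, the bound drops from $1/3$ to $2/9$. Hence a maximally asymmetric copula is at uniform distance at least $1/18$ from $\mathcal L_2$. In particular, $\mathcal L_2$ is not dense, and a condition such as (2) cannot be removed from Proposition 1.

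### 3.2. High dimensions

Let $\mu_d$ be the supremum of $|C(u)-C(u_\pi)|$ over all $C\in\mathcal L_d$, $u$ and $\pi$.

**Proposition 5.** *As $d\to\infty$, $1-\mu_d\sim(\log_2d)/d$. The same holds if the supremum is restricted to two factors and power distortions.*

For unrestricted copulas, the gap to $1$ is $2/(d+1)$ [7]. Question (ii) thus has a two-sided answer. Additional factors enlarge the set of attainable shapes. They do not increase the attainable amount of asymmetry when $d=2$, nor reduce the gap to first order when $d$ is large.

## 4. Conclusion

Liebscher's construction reproduces every mildly asymmetric copula with a density bounded above and below, and it obeys sharp inequalities that general copulas violate. Three points are not settled here. The order of $K_d^*$ is only located between $d$ and $d^3\ln d$. The tolerance $\varepsilon$ produced by the proof is small and has not been optimized. Finally, we do not characterize $\mathcal L_d$ between the two regimes.

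## Appendix A. Proofs of main results

We write $|x|=\sum_jx_j$, $e^{-x}=(e^{-x_1},\dots,e^{-x_d})$ and $G_C(x)=e^{|x|}C(e^{-x})$. The independence copula is $\Pi$, and $V_F(R)$ is the mixed difference of a bivariate function $F$ over a rectangle $R$. For an increasing bijection $\phi$, define the involution

$$\sigma_\phi(x,y)=(\phi^{-1}(y),\phi(x)).$$

A function is invariant under $\sigma_\phi$ exactly when it is a symmetric function of $(\phi(x),y)$. Compositions of maps are often written by juxtaposition.

**Proof of Proposition 1.** Let $\bar C\in\mathcal D_d(B)$ be the average of the copulas $u\mapsto C(u_\pi)$, and let $H=\ln(G_C/G_{\bar C})$. By (2) and Lemma 1(i), $\|H\|+\|H\|_\infty=O(\varepsilon)$. Take $\eta$ from Lemma 1(ii), and write $\alpha_k(x)=(\alpha_{kj}(x_j))_j$. Since $\sum_k|\alpha_k(x)|=|x|$, Proposition 2 gives

$$C(e^{-x})=e^{-(1-\eta)|x|}G_{\bar C}(x)e^{H_0(x)}\prod_{k=1}^{K_d-1}\exp\{-\eta|\alpha_k(x)|+H_k(\alpha_k(x))\}.$$

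Choose $\varepsilon=\varepsilon(d,B)$ so small that all $\|H_k\|\le\eta^{d+1}$. By Lemma 1(ii), the term before the product is $C_0(e^{-(1-\eta)x})$ for a symmetric copula $C_0$. The same lemma, applied to $\Pi$, shows that $C_k(e^{-y})=\exp\{-|y|+H_k(y/\eta)\}$ defines a symmetric copula for $k\ge1$. This is (1), with distortions $t^{1-\eta}$ and $\exp\{-\eta\,\alpha_{kj}(-\ln t)\}$. ∎

**Proof of Proposition 2 for $d=2$.** A matrix in $SL_2(\mathbb R)$ acts on the circle of directions $\mathbb R/\pi\mathbb Z$. If $h:\mathbb R\to\mathbb R$ is a lift of this action, then $x\mapsto\exp h(\ln x)$ belongs to $\mathcal G$, because its derivative is a positive continuous periodic function of $\ln x$. Let $\phi$ and $\psi$ be obtained in this way from

$$\begin{pmatrix}2&0\\0&1/2\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}2&1\\1&1\end{pmatrix}.$$

Changing a lift multiplies the map by a power of $e^\pi$, so we may assume that $\phi^{-1}$ and $\psi$ are $\frac12$-Lipschitz.

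The commutator of the two matrices has trace $-1/4$. It is thus conjugate to a rotation by an angle outside $\pi\mathbb Z$. Hence $\psi^{-1}\phi^{-1}\psi\phi$ is conjugate in $\mathcal G$ to $x\mapsto\lambda x$ for some $\lambda\ne1$. Now

$$(\sigma_\psi\sigma_{\rm Id}\sigma_\phi)^2(x,y)=\big(\psi^{-1}\phi^{-1}\psi\phi(x),\ \psi\phi\psi^{-1}\phi^{-1}(y)\big),$$

and the two components are conjugate through $\psi\phi$. Some positive or negative power $\Theta$ of this map therefore has two $\frac12$-Lipschitz components. Write $\Theta=\tau_1\cdots\tau_{2N}$ with $\tau_i\in\{\sigma_{\rm Id},\sigma_\phi,\sigma_\psi\}$.

Composition with $\Theta$ has norm at most $1/2$ on $\mathcal B$, so $F_0=\sum_{n\ge0}H\circ\Theta^n$ converges. With $F_i=F_{i-1}\circ\tau_i$,

$$H=F_0-F_{2N}=\sum_{i=1}^{2N}(-1)^{i-1}(F_{i-1}+F_{i-1}\circ\tau_i).$$

The $i$th term is invariant under $\tau_i$. Thus every $H\in\mathcal B$ is the sum of symmetric functions of $(x,y)$, of $(\phi(x),y)$ and of $(\psi(x),y)$, with norms $O(\|H\|)$.

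It remains to normalize. The map $w=\sum_{n\ge1}(\mathrm{Id}-\psi)\circ\phi^{-n}$ belongs to $\mathcal G$ and satisfies $w\phi+\psi=w+\mathrm{Id}=:s$. Apply the decomposition to $H(s(x),s(y))$. A symmetric function of $(\phi(x),y)$ is also one of $(w\phi(x),w(y))$. We obtain (3) with

$$(\alpha_{11},\alpha_{12})=(w\phi s^{-1},ws^{-1}),\qquad(\alpha_{21},\alpha_{22})=(\psi s^{-1},s^{-1}),$$

and $\alpha_{1j}+\alpha_{2j}=\mathrm{Id}$. ∎

**Proof of Proposition 2 for $d\ge3$.** Let $n$ be the least positive integer with $2^n>(32dn)^{d^2}$, so that $n=O(d^2\ln d)$. Put $m=4d$, $L=mn$, $\Lambda=8L$ and $K_d=L+1$.

*Step 1: a star with $n+1$ metrics.* Let $\mathbb X$ consist of $d$ copies of $\mathbb R_+$, called rays, glued at their origin $o$. Cut ray $j$, apart from $o$, into consecutive closed intervals $I_{p,l}$ of length $\Lambda^p$, where $p\in j+d\mathbb Z$ and $1\le l\le L$. Moving outward, their order is

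$$\dots,I_{p,L},\,I_{p,L-1},\dots,I_{p,1},\,I_{p+d,L},\dots$$

For $0\le t\le n$, let $\varrho_t$ be the path metric obtained by stretching every $I_{p,l}$ with $l\le tm$ by the factor $\Lambda^d$. Then $\varrho_{t-1}\le\varrho_t$ and $\varrho_n=\Lambda^d\varrho_0$.

*Step 2: maps that factor through a half-line.* Fix $t\ge1$ and $k$ with $(t-1)m<k\le tm$. Let $z_p$ be the inner endpoint of $I_{p+d,k}$. The segment from $o$ to $z_p$ consists of intervals $I_{q,l}$ with $q\le p$, and of the $I_{p+d,l}$ with $l>k$. The latter are not stretched in $\varrho_{t-1}$. Hence $\varrho_{t-1}(o,z_p)\le3L\Lambda^{p+d}$.

Let $\gamma_k:\mathbb R_+\to\mathbb X$ start at $o$ and move at unit $\varrho_{t-1}$-speed, going from $o$ to $z_p$ and back for each $p\in\mathbb Z$ in increasing order. The durations of these excursions are summable as $p\to-\infty$. The path first reaches the outer endpoint of $I_{p,k}$ during excursion $p$, at a time not exceeding

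$$\sum_{q<p}6L\Lambda^{q+d}+3L\Lambda^p+\Lambda^p\le8L\Lambda^{p+d-1}=\Lambda^{p+d}.\tag{4}$$

Outside the interiors of the intervals $I_{p,k}$, $p\in\mathbb Z$, let $\beta_k(\xi)$ be the first time at which $\gamma_k$ visits $\xi$. Extend $\beta_k$ affinely to these intervals. By (4), its increment across $I_{p,k}$ lies between $\Lambda^p$ and $\Lambda^{p+d}$, and the latter is the $\varrho_t$-length of $I_{p,k}$. Elsewhere, $\beta_k$ has slope one for $\varrho_{t-1}$.

It follows that the restriction $\beta_{kj}$ of $\beta_k$ to ray $j$ belongs to $\mathcal G$. Moreover, $r_k=\gamma_k\circ\beta_k$ is $1$-Lipschitz from $\varrho_t$ to $\varrho_{t-1}$, and it is the identity outside the interiors of the $I_{p,k}$.

*Step 3: a contraction.* For $G:\mathbb X^d\to\mathbb R$, let $\|G\|_t$ be the best constant in

$$|\Delta_SG(\xi,\xi')|\le\|G\|_t\prod_{j\in S}\varrho_t(\xi_j,\xi_j'),\qquad S\subseteq[d],$$

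where $S=\emptyset$ is now included. Let $\mathcal E$ be the Banach space of symmetric $G$ with $\|G\|_0<\infty$ that vanish whenever at most one argument differs from $o$. Mixed differences are additive under subdivision and $G$ is continuous. The norms can therefore be computed using only pairs $\xi,\xi'$ in a common cell $\prod_iI_{p_i,l_i}$.

Put $T_kG(\xi)=G(r_k(\xi_1),\dots,r_k(\xi_d))$. For $(t-1)m<k\le tm$, Step 2 gives $\|G-T_kG\|_t\le2\|G\|_{t-1}$. On the above cell, $G-T_kG$ vanishes unless $k\in\{l_1,\dots,l_d\}$. Consequently

$$R_t=\frac1m\sum_{k=(t-1)m+1}^{tm}(I-T_k)\quad\text{satisfies}\quad\|R_tG\|_t\le\frac{2d}m\|G\|_{t-1}=\frac12\|G\|_{t-1}.$$

Since $\|\cdot\|_0\le\Lambda^{d^2}\|\cdot\|_n$, the operator $R=R_n\cdots R_1$ has norm at most $\Lambda^{d^2}2^{-n}<1$ on $\mathcal E$. The identity $I-R=\sum_t(I-R_t)R_{t-1}\cdots R_1$ then yields

$$G=\sum_{k=1}^LT_kG_k,\qquad G_k=\frac1mR_{t-1}\cdots R_1(I-R)^{-1}G,\quad t=\lceil k/m\rceil.\tag{5}$$

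*Step 4: back to the orthant.* Write $H=\sum_{|S|\ge2}H^S$ with $H^S(x_S)=\Delta_SH(0,x)$. Each $H^S$ vanishes when one of its arguments does. Let $\mathrm{pr}_j:\mathbb X\to\mathbb R_+$ be the coordinate on ray $j$, extended by zero. Set

$$G(\xi)=\sum_{|S|\ge2}\ \sum_{\iota:S\to[d]\text{ injective}}H^S\big((\mathrm{pr}_j\,\xi_{\iota(j)})_{j\in S}\big).$$

Then $G\in\mathcal E$ and $\|G\|_0=O(\|H\|+\|H\|_\infty)$. If each $\xi_j$ is the point $x_j$ of ray $j$, only the inclusion $\iota(j)=j$ contributes, so $G(\xi)=H(x)$. Thus (5) reads

$$H(x)=\sum_{k=1}^LH_k\big(\beta_{k1}(x_1),\dots,\beta_{kd}(x_d)\big),\qquad H_k(y)=G_k(\gamma_k(y_1),\dots,\gamma_k(y_d)).$$

The $H_k$ are symmetric elements of $\mathcal B$, with $\|H_k\|\le\|G_k\|_0$. Finally, put $s_j=\sum_k\beta_{kj}\in\mathcal G$ and apply this result to $H(s_1(x_1),\dots,s_d(x_d))$. We obtain (3) with $H_0=0$ and $\alpha_{kj}=\beta_{kj}s_j^{-1}$. ∎

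**Proof of Proposition 3.** Let $f(u,v)$ be the area of $\{(s,t)\in[u,1]\times[v,1]:t<s\}$. Then $V_f(R)$ is the area of the part of $R$ below the diagonal. For $1\le m\le d/2$ and small $\theta>0$, Lemma 1(ii) shows that

$$C(u)=\Pi(u)\exp\Big\{\theta\prod_{i=1}^mf(u_{2i-1},u_{2i})\Big\}$$

is a copula with $\|c-1\|_\infty\le\min(\varepsilon,1/2)$. Suppose that it has the form (1) with symmetric factors, and let $F_k$ be the $k$th term of the product. In the variables $(u_{2i-1},u_{2i})$, $F_k$ is invariant under $\sigma_\phi$ with $\phi=(g_{2i}^{(k)})^{-1}g^{(k)}_{2i-1}$.

(i) Take $m=\lfloor d/2\rfloor$ and assume $K\le2m$. Set $u_d=1$ if $d$ is odd. Assign each factor to one of the $m$ pairs of variables, with at most two factors per pair. For pair $i$, let $\omega_i$ be the functional of Lemma 2 for the involutions of the assigned factors, completed by $\sigma_{\rm Id}$ if there are fewer than two.

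By Lemma 1(iii), the mixed difference of $\ln F_k$ over $R_1\times\dots\times R_m$ is $O\{\prod_i\ell(R_i)\}$, with $\ell$ as in Lemma 2. The series defining $\Omega=\omega_1\otimes\dots\otimes\omega_m$ thus converges absolutely on $\ln F_k$. Summing first over the pair assigned to $k$ gives $\Omega(\ln F_k)=0$. Hence $\Omega(\ln C)=0$, whereas a direct computation gives $\Omega(\ln C)=\theta\prod_i\omega_i(f)>0$.

(ii) Take $m=1$, pass to the first bivariate margin, and use the coordinates $(x,y)=(1-u_1,1-u_2)$. By Lemma 1(iii), the mixed differences of $\ln F_k$ define near the origin a signed measure $\nu_k$ with density bounded by a constant $A$. It is invariant under the involution $\sigma_k$ of factor $k$, and $\sum_k\nu_k$ has density $\theta\mathbf 1\{y>x\}$.

If the distortions have positive derivatives at $1$, the involutions $\lambda^{-1}\sigma_k(\lambda\,\cdot)$ converge locally uniformly, as $\lambda\to0$, to $L_k(x,y)=(y/r_k,r_kx)$ for some $r_k>0$. Let

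$$E=\{(x,y)\in\mathbb R_+^2:1\le xy\le2,\ e^N\le y/x\le e^{2N}\},$$

and let $E^*$ be its mirror image in the diagonal. The area of $E$ is $N/2$, and that of $L_k(E)\triangle E^*$ is at most $2|\ln r_k|$. As the boundary of $E$ is null, the area of $\lambda^{-1}\sigma_k(\lambda E)\triangle L_k(E)$ tends to zero. Therefore

$$\frac{\theta N}2=\lambda^{-2}\sum_k\{\nu_k(\sigma_k(\lambda E))-\nu_k(\lambda E^*)\}\le2A\sum_k|\ln r_k|+o(1)$$

as $\lambda\to0$. This is false for large $N$. ∎

**Proof of Proposition 4.** *Upper bound.* Since $\mathcal L_2$ is stable under transposition, it suffices to bound $C(b,a)-C(a,b)$. The bounds $a$ and $b-a$ hold for all copulas, and $b-a\le b(1-b)$ when $a\ge b^2$. So assume $a<b^2$.

Suppose first that $g_1^{(k)}(a)\ge a/b$ for every $k$. Put $t_k=g_2^{(k)}(b)$ and $h(t)=\{1-(b/a)(1-t)\}_+$. Since $b/a\ge1$, we have $h(t)h(t')\ge h(tt')$ on $[0,1]^2$. The Fréchet lower bound gives

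$$C(a,b)\ge a\prod_kh(t_k)\ge a\,h(b)\ge a-b(1-b),$$

which suffices because $C(b,a)\le a$.

Otherwise some factor $S$, with distortions $g_1,g_2$, has $g_1(a)<a/b<b$. Set

$$s=g_1(a),\quad t=g_1(b),\quad s'=g_2(a),\quad t'=g_2(b),$$
$$q=s-S(s,t'),\quad p=s'-S(t,s'),\quad r=1-b/t',\quad\mu=\min(b/t,a/s').$$

Then $a\le s<b\le t'$, $p\ge0$ and $0\le q\le\min(s,1-t')$. As $\mathrm{Id}/g_j$ is nondecreasing, $a/s\le b/t$ and $a/s'\le b/t'$. Applying the Fréchet bounds to the product of the other terms of (1), we get

$$C(b,a)-C(a,b)\le D+(s-q)r,\qquad D=(s'-p)\mu-(s-q)a/s.\tag{6}$$

From $\mu\le a/s'$ and $s'\le t'$,

$$D\le(a/s)(q-ps/t')\le q.\tag{7}$$

If $D\le b(1-t')$, the right-hand side of (6) is at most

$$D+(b-D)r\le br+b(1-t')(1-r)=b(1-b).$$

We prove that $D\le b(1-t')$ in the first two cases below, and argue directly in the third.

*Case 1: $s'\le s$.* Let $T=\max(t,t')$ and $z=\max(s,t')\le T$. Then $\mu\le b/T$. Also $a/s\ge\mu s'/s$, so $D\le\mu(qs'/s-p)$. It remains to check that $qs'/s-p\le T(1-t')$. This is clear if $s'\le sT$. If $s'>sT$, we use that symmetry gives $S(s,t')\ge S(z,s')$, whence

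$$q-p=s-s'+S(t,s')-S(s,t')\le z(1-T)+T-z\le T(1-t').$$

In the remaining cases $s<s'$, and symmetry gives

$$p=s'-S(s',t)\ge s-S(s,t)\ge q-(t-t')_+.$$

*Case 2: $s<s'$ and $t\ge t'$.* Here $q\le\min(t',1-t')$. By (7) and $s\ge q$,

$$D\le\frac as\,q\Big(1-\frac p{t'}\Big)\le\frac bt\,\frac{q(t-q)}{t'}\le\frac{b\,q(1-q)}{t'}\le b(1-t').$$

*Case 3: $s<s'$ and $t<t'$.* Now $p\ge q$, so (6) is at most $q(1-s/t')+(s-q)r$. This expression is affine in $s\in[q,b]$. At $s=b$, it equals $br\le b(1-b)$. At $s=q$, it is at most $q(1-q)\le b(1-b)$, since $q\le\min(b,1-b)$.

*Sharpness.* Let $w=\min(1,2b)$. Let $C_1$ equal $(u+v-w)_+$ on $[0,w]^2$ and $\min(u,v)$ elsewhere, and let $C_2(u,v)=\min(u,v)$. Both are symmetric copulas. Take

$$g_1^{(1)}(u)=\min(1,wu/b),\qquad g_2^{(1)}(v)=\max\{v,\min(b,bv/a)\},\qquad g_j^{(2)}=\mathrm{Id}/g_j^{(1)}.$$

With $y=b^2/w$, formula (1) gives

$$C(b,a)-C(a,b)=\min(a,y)-(a+y-b)_+=\min(a,y,b-a,b-y).$$

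Since $y=\max(b^2,b/2)$, this is the announced value. These four functions $g$ are only nondecreasing. Replacing each by $t\mapsto g(t)^{1-2\delta}t^\delta$ gives admissible distortions, and we let $\delta\to0$. ∎

**Proof of Proposition 5.** *Construction.* Let $C_1$ be the cdf of $((\tau(j)-V)/d)_{j\in[d]}$, where $\tau$ is a uniform permutation and $V$ is an independent uniform variable. Let $C_2$ be comonotonic, and fix $J\subset[d]$ with $|J|=\lfloor d/2\rfloor$. Use power distortions whose exponents in $C_1$ tend to $1$ on $J$ and to $0$ elsewhere. The limit of (1) is $C(u)=C_1(u_J,1)\min_{j\notin J}u_j$.

Let $r=\lceil\log_2d\rceil$. Let $v$ equal $1-r/d$ on $J$ and $1$ elsewhere, and let $u$ be a permutation of $v$ equal to $1$ on $J$. Then $C(u)=1-r/d$. The value $C(v)$ is the probability that the $r$ largest ranks avoid $J$, so $C(v)\le(1-|J|/d)^r=O(1/d)$. Hence $1-\mu_d\le\{\log_2d+O(1)\}/d$.

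*Converse.* Let $C\in\mathcal L_d$ and $v=u_\pi$ satisfy $C(u)-C(v)\ge1-(\log_2d)/d$. All estimates below are uniform in these choices. Put $\delta=-\ln C(u)=O\{(\ln d)/d\}$, $J=\{j:v_j<u_j\}$ and $\beta=|J|/d$. All coordinates of $u$ and $v$ are at least $e^{-\delta}$, so

$$\sum_{j\in J}\ln\frac{u_j}{v_j}=\sum_{j\notin J}\ln\frac{v_j}{u_j}\le\min(\beta,1-\beta)\,d\delta.\tag{8}$$

By the Lipschitz property, the left-hand side is at least $C(u)-C(v)$. Thus $1/(1-\beta)=O(\ln d)$.

Fix $k$. Let $y_j=g_j^{(k)}(u_j)$, $z_j=g_j^{(k)}(\min(u_j,v_j))\ge e^{-\delta}$ and $\delta_k=1-C_k(y)$. Note that $\sum_k\delta_k\le\delta$. Let $X\sim C_k$, and let $M_j$ and $N_j$ count the components of $X$ exceeding $y_j$ and $z_j$, respectively.

Given its order statistics, $X$ is a uniform rearrangement of them. Let $P$ and $Q$ be the conditional probabilities of $\{X\le y\}$ and $\{X\le z\}$. Filling the most restrictive positions first gives

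$$Q=\prod_{i=1}^d\Big(1-\frac{N_{(i)}}{d-i+1}\Big)_+,\qquad N_{(1)}\ge\dots\ge N_{(d)}.$$

The analogous formula for $P$ shows that $P\le\exp(-\sum_jM_j/d)$.

Let $\eta=d^{-1/2}$ and $E_1=\{P\ge1-\eta\}$, so that $\Pr(E_1^c)\le\delta_k/\eta$. On $E_1$, $\sum_jM_j\le2d(1-P)\le2\eta d$. As $N_j=M_j$ outside $J$, at most $n=|J|+\lfloor2\eta d\rfloor$ of the $N_j$ are then nonzero. Note that $d-n\sim(1-\beta)d$.

Define $Z=\sum_{i\le n}N_{(i)}/(d-i+1)$ on $E_1$ and $Z=1$ elsewhere, so that $1-Q\le Z$. Let

$$\kappa(x)=-\frac{\ln(1-x)}x=\int_0^1\frac{ds}{1-xs}.$$

The integral form gives $\kappa(n/d)\sim\kappa(\beta)=O(\ln d)$. By Chebyshev's sum inequality, $Z\le\kappa(n/d)\sum_jN_j/d$ on $E_1$. Since $N_j-M_j\ge0$ has mean $d(y_j-z_j)$,

$$\mathrm EZ\le\kappa(n/d)\Big\{\sum_j\ln(y_j/z_j)+2\delta_k\Big\}+\delta_k/\eta.\tag{9}$$

Let $E_2=E_1\cap\{N_{(1)}\le\eta(d-n)\}$. Since $\mathrm EN_{(1)}\le d\delta$, Markov's inequality gives $\Pr(E_2^c)\le\theta$ with $\theta=O(d^{-1/2}\ln^2d)$. On $E_2$, $Q\ge e^{-Z/(1-\eta)}$. Apply Jensen's inequality on $E_2$, and the bound $1-x\ge e^{-x/(1-\theta)}$ for $0\le x\le\theta$. This yields

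$$C_k(z)=\mathrm EQ\ge\mathrm E(Q\mid E_2)\big[1-\mathrm E\{(1-Q)\mathbf 1_{E_2^c}\}\big]\ge\exp\Big\{-\frac{\mathrm EZ}{(1-\eta)(1-\theta)}\Big\}.$$

The function $\kappa(\beta)\min(\beta,1-\beta)$ increases up to $\beta=1/2$ and then decreases, so it is at most $\ln2$. Multiplying over $k$ and using (8) and (9), we obtain

$$-\ln C(v)\le\{1+o(1)\}\,d\delta\ln2.$$

But $C(v)\le(\log_2d)/d$. Therefore $1-C(u)\sim\delta\ge\{1-o(1)\}(\log_2d)/d$, as required. ∎

## Appendix B. Auxiliary results

The product and chain rules for $\partial_S$ hold for continuous functions whose weak derivatives $\partial_T$, $T\subseteq[d]$, are locally bounded, as is seen by mollification. Constants in the first lemma depend only on $d$ and $B$.

**Lemma 1.** *Let $C\in\mathcal D_d(B)$.*

(i) *If $C'\in\mathcal D_d(B)$ has density $c'$, then $H=\ln(G_C/G_{C'})\in\mathcal B$ and $\|H\|+\|H\|_\infty=O(\|c-c'\|_\infty)$.*

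(ii) *There is $\eta=\eta(d,B)\in(0,1/2)$ such that, for $1-\eta\le\lambda\le1$ and $H\in\mathcal B$ with $\|H\|\le\eta$, the formula $D(e^{-\lambda x})=e^{-\lambda|x|}G_C(x)e^{H(x)}$ defines a copula. Its density at $e^{-\lambda x}$ is $e^{H(x)}\{c(e^{-x})+O(1-\lambda+\|H\|)\}$.*

(iii) *If $C=\prod_kF_k$ with continuous cdfs $F_k$ on $[0,1]^d$, then $\partial_S\{\ln F_k(e^{-x})\}$ is bounded for all $k$ and $S\ne\emptyset$.*

**Proof.** (i) We have $G_C(x)=\int_{\mathbb R_+^d}c(e^{-x-y})e^{-|y|}\,dy\in[1/B,B]$, and $G_C=1$ on the axes. Applying $1-\partial_j$ removes the averaging in coordinate $j$. Hence $\prod_j(1-\partial_j)G_C=c(e^{-x})$ and, for all $S$,

$$\|\partial_SG_C\|_\infty\le2^dB,\qquad\|\partial_S(G_C-G_{C'})\|_\infty\le2^d\|c-c'\|_\infty.$$

The chain rule gives the claim.

(ii) On the open cube, the $d$-fold mixed derivative of $D$ is $\prod_j(1-\lambda^{-1}\partial_j)(G_Ce^H)$. By the above bounds it has the stated form, and it is positive for small $\eta$. Since $|H(x)|\le\eta|x|$, we have $D(e^{-\lambda x})\le Be^{-(1-2\eta)|x|}$. So $D$ extends continuously by zero to the lower faces. Its margins are uniform because $G_Ce^H=1$ on the axes.

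(iii) Let $F=F_k$, and let $F'$ be the product of the other terms. If $X\sim F$ and $X'\sim F'$ are independent, their componentwise maximum has cdf $C$. For $E=\prod_{j\in S}(u_j,v_j]\times\prod_{j\notin S}[0,u_j]$, this gives $\Pr(X\in E)F'(u)\le B\operatorname{vol}(E)$. Since $F'(u)\ge\Pi(u)/\{BF(u)\}$,

$$\Pr(X\in E)\le B^2F(u)\prod_{j\in S}\frac{v_j-u_j}{u_j}.$$

Thus $|\partial_S\{F(e^{-x})\}|\le B^2F(e^{-x})$, and the chain rule applies again. ∎

For a rectangle $R\subset(0,1)^2$, let $\ell(R)$ be the length of its shorter side for the measure $du/u$. The function $f$ is the one in the proof of Proposition 3.

**Lemma 2.** *Let $\phi_1,\phi_2$ be increasing bijections of $[0,1]$. There are at most countably many rectangles $R_i\subset(0,1)^2$ and signs $e_i$, with $\sum_i\ell(R_i)<\infty$, such that $\omega(F)=\sum_ie_iV_F(R_i)$ has the following two properties.*

(i) *$\omega(F)=0$ if $x\mapsto F(e^{-x})$ is Lipschitz and $F$ is invariant under $\sigma_{\phi_1}$ or under $\sigma_{\phi_2}$.*

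(ii) *$\omega(f)>0$.*

**Proof.** Let $\Gamma$ be the group generated by the two involutions. Put $\psi=\phi_1^{-1}\phi_2$ and $\chi=\phi_1\psi^{-1}\phi_1^{-1}$. Each $\gamma\in\Gamma$ has one of two forms, for some $n\in\mathbb Z$:

- $\gamma(u,v)=(\xi_\gamma(u),\zeta_\gamma(v))$ with $(\xi_\gamma,\zeta_\gamma)=(\psi^n,\chi^n)$, in which case we set $e(\gamma)=1$;
- $\gamma(u,v)=(\zeta_\gamma(v),\xi_\gamma(u))$ with $(\xi_\gamma,\zeta_\gamma)=(\phi_1\psi^n,\phi_1^{-1}\chi^n)$, in which case we set $e(\gamma)=-1$.

We first find a nondegenerate compact interval $I\subset(0,1)$ and a finite nondecreasing function $Y$ on $I$ such that

$$\sum_\gamma|\xi_\gamma(I)|<\infty,\qquad Y-\zeta_\gamma\text{ is nondecreasing on }I\text{ for all }\gamma,\qquad\sum_\gamma\ell(\gamma(I^2))<\infty.\tag{10}$$

If $\phi_1=\phi_2$, then $\Gamma$ is finite and any $I$ works. Otherwise choose $I$ with $\psi(I)\cap I=\emptyset$. Shrink it so that $\chi$ either fixes $I$ pointwise or satisfies $\chi(I)\cap I=\emptyset$. The intervals $\psi^n(I)$ are disjoint, which gives the first property. For the second, let $Y$ be the sum of the distinct functions $\zeta_\gamma-\zeta_\gamma(\min I)$ on $I$.

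For the third, note that disjoint intervals bounded away from $0$ have summable logarithmic lengths. If the fixed points of $\psi$ accumulate at $0$, this applies to the $\psi^n(I)$. If not, take $I$ from the outset so that $I$ and $\phi_1^{-1}(I)$ lie below the smallest positive fixed point of $\psi$. Then $\psi$ and $\chi$ move $I$ in opposite directions. The remark applies to one of the families $\psi^n(I)$, $\chi^n(I)$ for $n\ge0$, and to the other for $n\le0$. In both situations it also applies to their images under $\phi_1^{\pm1}$. This proves (10).

For $t$ interior to $I$ and small $h>0$, let $R^+=[t,t+h]\times[t-h,t]$ and $R^-=[t-h,t]\times[t,t+h]$. Define

$$\omega(F)=\sum_{\gamma\in\Gamma}e(\gamma)\{V_F(\gamma R^+)-V_F(\gamma R^-)\}.$$

Under the assumption of (i), the series converges absolutely by (10). If $F$ is invariant under $\sigma_{\phi_k}$, the terms $\gamma$ and $\sigma_{\phi_k}\gamma$ cancel. This proves (i).

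For (ii), we use Fubini's theorem that a convergent series of nondecreasing functions can be differentiated termwise almost everywhere [17, Chapter I]. Choose $t$ at which $Y$ and all $\xi_\gamma,\zeta_\gamma$ are differentiable, and at which $\sum_\gamma\{\xi_\gamma-\xi_\gamma(\min I)\}$ has the finite derivative $\sum_\gamma\xi_\gamma'(t)$.

The two rectangles $\gamma R^\pm$ have the common corner $\gamma(t,t)$, and both have area $\xi_\gamma'(t)\zeta_\gamma'(t)h^2+o(h^2)$. Whatever the sign $e(\gamma)$, the term $\gamma$ of $\omega(f)$ is $V_f$ of the south-east rectangle minus $V_f$ of the north-west one. If the corner is off the diagonal, this term is $o(h^2)$. If the corner is on the diagonal, the term is nonnegative, and it equals $h^2$ for $\gamma=\mathrm{Id}$. By (10), for every finite $\Gamma_0\ni\mathrm{Id}$,

$$\liminf_{h\to0}h^{-2}\omega(f)\ge1-4Y'(t)\sum_{\gamma\notin\Gamma_0}\xi_\gamma'(t).$$

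The right-hand side is positive for large $\Gamma_0$, so $\omega(f)>0$ for small $h$. ∎
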